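\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem*{ex}{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\rP}{{\rm P}}
\newcommand{\rE}{{\rm E}}
\newcommand{\JH}{J^{\rm H}}
\newcommand{\ua}{\underline\alpha}
\newcommand{\ub}{\underline\beta}

\title{The large deviation bound of multi-parameter quantum estimation\\ and its sets of superefficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
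We determine the optimal Bahadur exponent for smooth families of faithful finite-dimensional states with any number of parameters. It is half the least eigenvalue occurring among the Fisher information matrices that interpolate between the symmetric and the right logarithmic derivative. Every estimator, consistent or not, obeys this bound outside a null set, and one strongly consistent estimator attains it exactly at all points. For one parameter, a set on which the Kubo--Mori--Bogoljubov bound is larger admits a consistent estimator attaining that bound throughout if and only if it is countable.
\end{abstract}

\section{Introduction}

Fisher information has many quantum analogues. For a family of states $\{\rho_\theta\,|\,\theta\in\Theta\subset\R^d\}$ and $0\le s\le1$, put
\begin{equation}\label{Js}
(J^{(s)}_\theta)_{ij}:=\Tr(\partial_i\rho_\theta)L_j^{(s)},\qquad
s\rho_\theta L_j^{(s)}+(1-s)L_j^{(s)}\rho_\theta=\partial_j\rho_\theta .
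\end{equation}
These Hermitian matrices were studied by Yamagata \cite{Yam}. The value $s=1/2$ gives the symmetric logarithmic derivative (SLD) information $J_\theta$, and $s=1$ gives the right logarithmic derivative (RLD) information. The Kubo--Mori--Bogoljubov (KMB) information $\tilde J_\theta$ arises instead from the quantum relative entropy:
\begin{equation}\label{KMB}
D(\rho_{\theta+x}\|\rho_\theta)=\tfrac12x^T\tilde J_\theta x+o(|x|^2).
\end{equation}

Which of them governs the exponential decay of the error probability, in the sense of Bahadur \cite{Bah}? For $d=1$, Hayashi \cite{Hay}, building on Nagaoka \cite{Nag}, showed that the answer is $\tilde J_\theta$ for weakly consistent estimators and $J_\theta$ for strongly consistent ones. His optimal estimators in finite dimension are designed for one prescribed point, and he left open the construction of a strongly consistent estimator that is optimal everywhere. For the family of all states, Keyl \cite{Keyl} computed the rate function of a covariant estimator. Grootveld, Maloney, Pollack and Wu \cite{GMPW} proved that it is optimal among covariant estimators, and that without covariance the relative entropy can be approached at any one pair of states. Their theorem concerns the whole rate function, but it needs the unitary symmetry of both the family and the estimator.

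For general families the mean square error is governed by the Holevo bound \cite{Hol,YFG,YCH}, and \cite{YCH} also bounds the tails of the limiting distribution for D-invariant families. These results concern errors of order $n^{-1/2}$. They do not determine a large deviation exponent, which is unaffected by errors of order $n^{-1/4}$ and is destroyed by a gross error of probability $e^{-\sqrt n}$.

In this paper we find the optimal Bahadur exponent for every $d$, with no symmetry assumption. We also solve the construction problem of \cite{Hay} and show that its strong consistency condition can be dropped at almost every point. Section \ref{s2} fixes the setting, section \ref{s3} outlines the results, and section \ref{s4} recalls the Holevo bound. The upper bounds are in sections \ref{s5} and \ref{s6} and the estimators in section \ref{s7}. The longer proofs are collected in the appendices.

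\section{Review of the large deviation setting}\label{s2}

We work throughout under the following condition.

\medskip\noindent{\bf [Assumption]}: The space $\cH$ has dimension $k<\infty$, and $\Theta\subset\R^d$ is bounded and open. On an open set $\Theta'\supset\overline\Theta$, the map $\theta\mapsto\rho_\theta$ is injective and $C^1$, $\rho_\theta>0$, and $\partial_1\rho_\theta,\dots,\partial_d\rho_\theta$ are linearly independent.

\medskip
An \emph{estimator} is a sequence $\vec M=\{M^n\}$ of POVMs on $\cH^{\otimes n}$ with outcome $\hat\theta\in\R^d$. A \emph{weight} is a real positive definite $d\times d$ matrix $G$, and $|x|_G:=(x^TGx)^{1/2}$. A \emph{weight field} is a continuous map $\theta\mapsto G_\theta$ from $\overline\Theta$ to the weights. Define
\begin{align*}
\ub_G(\vec M,\theta,\epsilon)&:=\liminf_{n\to\infty}\frac{-1}{n}\log\Tr\rho_\theta^{\otimes n}M^n\{|\hat\theta-\theta|_G>\epsilon\},\\
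\ua_G(\vec M,\theta)&:=\liminf_{\epsilon\to0}\epsilon^{-2}\ub_G(\vec M,\theta,\epsilon).
\end{align*}
We write $\beta_G$ and $\alpha_G$ for the versions with upper limits.

\begin{defi}
{\bf [Consistency conditions]}: An estimator is \emph{weakly consistent} (WC) if $\hat\theta\to\theta$ in probability for every $\theta\in\Theta$. Given a weight field, it is \emph{strongly consistent} (SC) on an open set if
$\inf_{0<\epsilon<r}\epsilon^{-2}\ub_{G_\theta}(\vec M,\theta,\epsilon)$
converges there uniformly, as $r\to0$, to a continuous real function of $\theta$. It is SC at $\theta$ if it is SC on a neighborhood of $\theta$.
\end{defi}

For $d=1$ and $G=1$, the main theorem of \cite{Hay} (Theorem 15) reads
\begin{equation}\label{old}
\sup_{\vec M:\,\rm WC}\ua_1(\vec M,\theta)=\frac{\tilde J_\theta}2,\qquad
\sup_{\vec M:\,{\rm SC\ at}\ \theta}\ua_1(\vec M,\theta)=\frac{J_\theta}2 .
\end{equation}
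The estimator of \cite[Theorem 11]{Hay} works at all points, but reaches only $(1-\delta)J_\theta/2$ and satisfies a relaxed form of SC.

We use two ingredients of (\ref{old}). The first is Nagaoka's bound \cite{Nag}, \cite[Theorem 2]{Hay}. For a WC estimator, monotonicity of the relative entropy gives
\begin{equation}\label{nag}
\beta_G(\vec M,\theta,\epsilon)\le D(\rho_x\|\rho_\theta)\quad\text{if }x\in\Theta,\ |x-\theta|_G>\epsilon,
\end{equation}
by an argument that does not depend on $d$. The second is \cite[Lemmas 3 and 4]{Hay}. For $d=1$, any estimator and any $\delta>0$,
\begin{equation}\label{two}
4\inf_{0\le t\le1}\bigl(\ub'_1(\vec M,\theta,t\delta)+\ub'_1(\vec M,\theta\pm\delta,(1-t)\delta)\bigr)
\le-8\log\Tr|\sqrt{\rho_\theta}\sqrt{\rho_{\theta\pm\delta}}|,
\end{equation}
where the prime denotes the left limit in the last argument, and the right-hand side is $J_\theta\delta^2+o(\delta^2)$.

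\section{Outline of the results}\label{s3}

For a Hermitian matrix $J$, let $J[G]$ be the least eigenvalue of $G^{-1/2}JG^{-1/2}$. The quantity that replaces the SLD information is
\[
\JH_\theta[G]:=\min_{0\le s\le1}J^{(s)}_\theta[G].
\]
For $d=1$ the function $s\mapsto J_\theta^{(s)}$ is convex and symmetric about $1/2$, so $\JH_\theta[1]=J_\theta$. For $d\ge2$, $\JH_\theta[G]$ can be smaller than both the SLD and the RLD value. We prove the following.
\begin{enumerate}
\item Every estimator satisfies
\begin{equation}\label{main}
\ua_G(\vec M,\theta)\le\tfrac12\JH_\theta[G]
\end{equation}
for all weights, outside a Lebesgue null and meagre set of $\theta$. For $d=1$ this set is countable (Theorem \ref{Tae}).
\item Inequality (\ref{main}) holds at every point of strong consistency (Theorem \ref{Tsc}).
\item For each weight field, one strongly consistent estimator gives equality in (\ref{main}) at every $\theta\in\Theta$ (Theorem \ref{Tatt}).
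\item For each countable set, even a dense one, one weakly consistent estimator attains $\tilde J_\theta[G]/2$ at all its points (Theorem \ref{Tkmb}).
\end{enumerate}
Statements 1, 3 and 4 strengthen (\ref{old}) already for one parameter.

\section{Review of the Holevo bound}\label{s4}

A tuple $X=(X_1,\dots,X_d)$ of Hermitian operators is \emph{locally unbiased} at $\theta$ if $\Tr\rho_\theta X_j=0$ and $\Tr(\partial_i\rho_\theta)X_j=\delta_{ij}$. Put $Z_\theta(X)_{ij}:=\Tr\rho_\theta X_iX_j$. The Holevo bound is the minimum of $\Tr GV$ over the real symmetric $V$ that dominate $Z_\theta(X)$ for some such $X$. Yamaguchi and Tajima \cite{YT} showed that these $V$ are exactly those that dominate every $(J_\theta^{(s)})^{-1}$. Thus $1/\JH_\theta[G]$ is the Holevo bound with the trace of $GV$ replaced by its largest eigenvalue. We need one direction of their theorem, and include a proof in Appendix \ref{aA}.

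\begin{lem}[Yamaguchi and Tajima]\label{LYT}
If $V$ is real symmetric and $V\ge(J_\theta^{(s)})^{-1}$ for all $s\in[0,1]$, then $V\ge Z_\theta(X)$ for some locally unbiased $X$.
\end{lem}

\begin{ex}
{\bf [Three spin 1/2 systems]}: With the Pauli matrices $\sigma_j$, let
\[
\tau_{x,y}:=\tfrac12(I+x\sigma_1+y\sigma_2+\tfrac12\sigma_3),\qquad
\rho_{(x,y)}:=\tau_{x,y}\otimes\tau_{x,y}\otimes\tau_{x,-y}.
\]
At the origin $J^{(s)}$ has eigenvalues $2/(1\pm b)+1/(1\mp b)$, where $b=s-\frac12$. Hence
\[
\JH_0[I]=\tfrac32+\sqrt2\ <\ J_0[I]=3\ <\ \tilde J_0[I]=3\log3\ <\ J_0^{(1)}[I]=\tfrac{10}3 .
\]
\end{ex}

\section{The bound without a consistency condition}\label{s5}

We call $E\subset\R^d$ \emph{porous at} $\theta$ if
\[
\liminf_{\epsilon\to0}\epsilon^{-1}\sup_{|x|\le\epsilon}\dist(\theta+x,E)>0 .
\]
A set that is porous at each of its points is nowhere dense. It is also null, since it contains no density point of its closure. A countable union of such sets is called \emph{$\sigma$-porous}.

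For an estimator $\vec M$, a weight $A$ and $r>0$, put
\[
E(A,r):=\{\theta\in\Theta\,|\,\ub_A(\vec M,\theta,\epsilon)\ge\epsilon^2/2\text{ for }0<\epsilon\le r\}.
\]

\begin{lem}\label{Lkey}
If $\theta\in E(A,r)$ and $E(A,r)$ is not porous at $\theta$, then $A\le J_\theta^{(s)}$ for all $s\in[0,1]$.
\end{lem}

The proof is in Appendix \ref{aB}. The two-point inequality (\ref{two}) detects only $s=1/2$. We replace the two points by a holomorphic family on a strip, one edge of which follows a spiral in the parameter space. The winding rate of the spiral selects $s$. The use of subharmonicity is modelled on the Phragm\'en--Lindel\"of proof of Hardy's uncertainty principle \cite{Hardy}.

\begin{thm}\label{Tae}
For every estimator there is a $\sigma$-porous set $\Theta_0$ such that (\ref{main}) holds for all $\theta\in\Theta\setminus\Theta_0$ and all weights $G$. If $d=1$, then $\Theta_0$ can be taken countable.
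\end{thm}

\begin{proof}
Suppose that $\JH_\theta[G]<h<2\ua_G(\vec M,\theta)$. Then $hG\not\le J_\theta^{(s)}$ for some $s$. Choose a weight $A<hG$ with rational entries such that still $A\not\le J_\theta^{(s)}$. For small $\epsilon$,
\begin{equation}\label{comp}
\ub_A(\vec M,\theta,\epsilon)\ge\ub_G(\vec M,\theta,\epsilon/\sqrt h)\ge\epsilon^2/2 .
\end{equation}
So $\theta\in E(A,r)$ for a rational $r$, and $E(A,r)$ is porous at $\theta$ by Lemma \ref{Lkey}. The points of $E(A,r)$ at which it is porous form a set that is porous at each of its points, and there are countably many pairs $(A,r)$.

Let $d=1$, so that $A>J_\theta$. If $\theta\pm\delta\in E(A,r)$ with $\delta$ small, then (\ref{two}) gives $A\delta^2\le J_\theta\delta^2+o(\delta^2)$. Hence $\theta$ is isolated in $E(A,r)$. A subset of $\R$ has at most countably many isolated points.
\end{proof}

\section{The bound under strong consistency}\label{s6}

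\begin{thm}\label{Tsc}
If $\vec M$ is SC at $\theta$ for a weight field, then (\ref{main}) holds at $\theta$ with $G=G_\theta$.
\end{thm}

\begin{proof}
Otherwise choose $h$ and $A$ as in the preceding proof. By strong consistency and continuity of the field, (\ref{comp}) holds at all points near $\theta$, each with its own weight, on a common interval $0<\epsilon\le r$. Then $\theta$ is an interior point of $E(A,r)$, contrary to Lemma \ref{Lkey}.
\end{proof}

\section{Attainability of the bounds}\label{s7}

\subsection{The bound $\JH/2$ at all points}

\begin{thm}\label{Tatt}
For every weight field, the estimator $\vec M^{\rm H}$ constructed below satisfies
\[
\lim_{\epsilon\to0}\frac{\ub_{G_\theta}(\vec M^{\rm H},\theta,\epsilon)}{\epsilon^2}
=\lim_{\epsilon\to0}\frac{\beta_{G_\theta}(\vec M^{\rm H},\theta,\epsilon)}{\epsilon^2}
=\frac12\JH_\theta[G_\theta]
\]
uniformly in $\theta\in\Theta$. In particular, it is WC, and SC on all of $\Theta$.
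\end{thm}

The proof is in Appendix \ref{aD}. The difficulty with two-stage methods is that a preliminary estimate from $o(n)$ copies fails too often, while one from $\delta n$ copies costs the factor $1-\delta$. We use instead an efficient measurement that also tests the preliminary estimate, and renew the estimate only when the data speak against it.

We follow Zhou \cite{Zhou}, who attained the Holevo bound for the mean square error by first applying the random purification channel of Tang, Wright and Zhandry \cite{TWZ} (see also \cite{GML}). This channel does not depend on $\rho$, and maps $\rho^{\otimes n}$ to the average of $|\psi\rangle\langle\psi|^{\otimes n}$ over the Haar-random purification $\psi\in\cH\otimes\cH$ of $\rho$. For pure states, single-copy measurements attain the Holevo bound, as shown by Matsumoto \cite{Mat}. The additional features needed here are the built-in test and a cancellation of second-order bias.

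Put
\[
A_\theta:=\JH_\theta[G_\theta]\,G_\theta,\qquad V_\theta:=A_\theta^{-1}\qquad(\theta\in\overline\Theta).
\]
These are continuous, and $A_\theta\le J_\theta^{(s)}$ for all $s$. By Lemma \ref{LYT}, choose locally unbiased $X^\theta$ with $Z_\theta(X^\theta)\le V_\theta$. The $X^\theta$ are uniformly bounded because the $\rho_\theta$ are uniformly positive; they need not be continuous in $\theta$. Let $\cP$ be the compact set of unit vectors $\phi\in\cH\otimes\cH$ that purify a state $\rho_{\theta(\phi)}$ with $\theta(\phi)\in\overline\Theta$.

\medskip\noindent{\bf [Construction of the POVM $\Pi_\phi$]}: Let $\phi\in\cP$, $\theta=\theta(\phi)$ and $B:=V_\theta^{-1/2}X^\theta$. The vectors $e_j:=(B_j\otimes I)\phi$, $j\le d$, are orthogonal to $\phi$ and have Gram matrix at most $I$. We can therefore write
\[
I-|\phi\rangle\langle\phi|-\sum_{j\le d}|e_j\rangle\langle e_j|=2\sum_{l=1}^{k^2}|f_l\rangle\langle f_l|,\qquad f_l\perp\phi .
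\]
Append the vectors $f_l$ and $if_l$ to the list. With $N:=d+2k^2$, we have $\sum_{j\le N}|e_j\rangle\langle e_j|=I-|\phi\rangle\langle\phi|$.

For $a,b,c\le d$, let $t_{abc}$ be the average of $\Tr\rho_\theta B_aB_bB_c$ over the six orders of the indices. Set $t_{abc}=0$ if an index exceeds $d$. Choose a distribution $\gamma_\phi$ on a finite subset of $\R^N$, the subset being independent of $\phi$, with
\begin{equation}\label{mom}
\gamma_\phi(0)\ge\tfrac12,\qquad\rE y_a=0,\qquad\rE y_ay_b=\delta_{ab},\qquad\rE y_ay_by_c=t_{abc}.
\end{equation}
To see that this is possible, note that the monomials of degree at most three are linearly independent on $\{\pm1,\pm2\}^N$. So the uniform distribution there can be perturbed to have any small symmetric tensor of third moments, keeping mean $0$ and covariance $\frac52I$. Dilate it by $R$, give it mass $2/(5R^2)$, and put the remaining mass at $0$. The covariance becomes $I$ and the third moments are multiplied by $2R/5$. As $t$ is real and uniformly bounded, one large $R$ serves for all $\phi$.

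By (\ref{mom}),
\[
\Pi_\phi(y):=\gamma_\phi(y)\,\Bigl|\phi+\sum_jy_je_j\Bigr\rangle\Bigl\langle\phi+\sum_jy_je_j\Bigr|
\]
is a POVM. To its outcome we attach $Y:=V_\theta^{1/2}(y_1,\dots,y_d)^T$.\qed

\medskip
Let $p_{\phi,\psi}$ be the outcome distribution of $\Pi_\phi$ in the state $\psi\in\cP$, so that $p_{\phi,\phi}=\gamma_\phi$. Define
\[
\delta:=\sqrt{1-|\langle\phi,\psi\rangle|^2},\qquad
q:=\|p_{\phi,\psi}-\gamma_\phi\|_1,\qquad
b:=\rE_\psi Y-\Tr\rho_{\theta(\psi)}X^{\theta(\phi)} .
\]
The next lemma is proved in Appendix \ref{aC}.

\begin{lem}\label{Lbias}
We have $\delta^2/2\le q\le2\delta$. For every $\eta>0$ there is $C_\eta$ such that, for all $\phi,\psi\in\cP$,
\[
|b|\le\eta\sqrt{q\delta^2}+C_\eta\,q\delta^2 .
\]
\end{lem}

\noindent{\bf [Construction of $\vec M^{\rm H}$]}: Discarding $o(n)$ copies, assume that $n=m^2$. Apply the random purification channel and divide the output into $m$ batches of $m$ copies. The batches are measured in successive \emph{epochs} until none is left.

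An epoch opens with one \emph{search batch}, whose copies are measured with a fixed finite informationally complete POVM on $\cH\otimes\cH$. Choose $\phi\in\cP$ whose outcome distribution is nearest in $\ell^1$ to the empirical one. The following batches are \emph{working batches}, whose copies are measured with $\Pi_\phi$. After each of them compute the $\ell^1$ distance $\hat q$ between its empirical distribution and $\gamma_\phi$. The epoch ends as soon as the sum of its values $\hat q$ is at least $1$.

Let $t$ range over the copies in working batches, with outcomes $Y_t$, vectors $\phi_t$ and $\theta_t:=\theta(\phi_t)$. Put
\[
\bar Y:=\frac1n\sum_tY_t,\qquad\bar\theta:=\frac1n\sum_t\theta_t,\qquad
\Psi(x):=\frac1n\sum_t\Tr\rho_xX^{\theta_t}.
\]
Fix $r_0>0$ so small that, for all $\theta,\theta'\in\overline\Theta$, the ball $|x-\theta|\le2r_0$ lies in $\Theta'$ and the Jacobian of $x\mapsto\Tr\rho_xX^{\theta'}$ varies on it by at most $1/4$ in norm. If $\Psi(x)=\bar Y$ has exactly one solution $x\in\Theta'$ with $|x-\bar\theta|\le r_0$, output it. Otherwise output $\bar\theta$.\qed

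\subsection{The KMB bound on a countable set}

\begin{thm}\label{Tkmb}
For every nonempty countable $S\subset\Theta$, the estimator $\vec M^S$ constructed below is WC and satisfies
\[
\ua_G(\vec M^S,\theta)=\alpha_G(\vec M^S,\theta)=\tfrac12\tilde J_\theta[G]
\]
for all $\theta\in S$ and all weights $G$.
\end{thm}

The proof is in Appendix \ref{aE}. As in the one-point construction of \cite[Theorem 13]{Hay}, we accept a preliminary estimate only if a collective measurement confirms it. The measurements belonging to different points of $S$ do not commute. We arrange them in a tree, so that those made before reaching the true point disturb the state exponentially little.

Let $S=\{\theta_1,\theta_2,\dots\}$ without repetition, $D_i(x):=D(\rho_x\|\rho_{\theta_i})$ and $\nu:=n-\lfloor\sqrt n\rfloor$. Let $\omega$ be the marginal on $\cH^{\otimes\nu}$ of the maximally mixed state on the symmetric subspace of $(\cH\otimes\cH)^{\otimes\nu}$. This is the universal state of \cite{CKR}. It commutes with every $\rho^{\otimes\nu}$ and satisfies $\rho^{\otimes\nu}\le(\nu+1)^{k^2}\omega$. Define the observables
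\[
\hat D_i:=\nu^{-1}\bigl(\log\omega-\log\rho_{\theta_i}^{\otimes\nu}\bigr).
\]

\noindent{\bf [Construction of the tree]}: Each node $i$ carries a set $S_i\subset S$ whose element of least index is $\theta_i$. The root is $1$, with $S_1=S$. Given a node $i$, go through the other $\theta_j\in S_i$ in increasing order of $j$. If $D_i(\theta_j)$ lies in no window already chosen at $i$, make $j$ a child of $i$ and choose its \emph{window} $[a_j,b_j]\subset(0,\infty)$. The window must contain $D_i(\theta_j)$, be disjoint from the earlier windows at $i$, have endpoints outside the countable set $D_i(S)$, and satisfy $b_j\le(1+1/j)a_j$. Put $S_j:=\{\theta\in S_i\,|\,D_i(\theta)\in[a_j,b_j]\}$.

The sets of the children partition $S_i\setminus\{\theta_i\}$, and indices increase along branches. So each index occurs once, at finite depth.\qed

\medskip\noindent{\bf [Construction of $\vec M^S$]}: Measure $\lfloor\sqrt n\rfloor$ copies with a finite informationally complete POVM, and let $\check\theta\in\overline\Theta$ be the minimum distance estimate. Draw $u$ uniformly from $[n^{-1/6},2n^{-1/6}]$. Call a node $j$ \emph{active} if $j\le\log n$. The other $\nu$ copies are measured repeatedly, starting at the root.

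At node $i$, perform the projective measurement of $\hat D_i+u$ in which all eigenvalues in the window of an active child are merged into one outcome. If the outcome is the window of $j$, record $R_i:=b_j$ and proceed to $j$ with the projected state. Otherwise record the observed value as $R_i$ and stop. Output $\check\theta$ if $D_i(\check\theta)\le R_i$ at every visited node. If not, output the point of $S$ belonging to the last node.\qed

\medskip
Theorems \ref{Tae}, \ref{Tsc}, \ref{Tatt} and \ref{Tkmb}, with (\ref{KMB}) and (\ref{nag}), give the following extension of (\ref{old}).

\begin{cor}
For every $d$, every weight field and every $\theta\in\Theta$,
\[
\max_{\vec M:\,\rm WC}\ua_{G_\theta}(\vec M,\theta)=\tfrac12\tilde J_\theta[G_\theta],\qquad
\max_{\vec M:\,{\rm SC\ at}\ \theta}\ua_{G_\theta}(\vec M,\theta)=\tfrac12\JH_\theta[G_\theta].
\]
One estimator attains the second maximum at all $\theta$, and no estimator exceeds it on a set of positive measure. If $d=1$ and $\tilde J_\theta>J_\theta$ on $S\subset\Theta$, then one WC estimator attains the first maximum throughout $S$ if and only if $S$ is countable.
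\end{cor}

\section*{Conclusions}

The Bahadur exponent and the mean square error are governed by the same region of covariance matrices, through the largest eigenvalue and the trace respectively. The SLD information is the one-parameter case of this bound, and any excess over it is confined to a $\sigma$-porous set. We have not characterized these exceptional sets exactly for $d\ge2$. Non-faithful states and error regions other than ellipsoids are also not treated here.

\appendix

\section{Proof of Lemma \ref{LYT}}\label{aA}

Write $\rho=\rho_\theta$. For $w\in\C^d$ and $L=\sum_jw_jL_j^{(s)}$, definition (\ref{Js}) gives $\Tr\rho L=0$ and
\begin{equation}\label{quad}
w^*J_\theta^{(s)}w=(1-s)\Tr\rho L^*L+s\Tr\rho LL^* .
\end{equation}
The function $\Tr\Omega(Z_\theta(X)-V)$ is convex in $X$ and linear in the $d\times d$ density matrix $\Omega$, and its maximum over $\Omega$ is coercive in $X$. By the minimax theorem, it suffices to make it nonpositive for each $\Omega$ separately.

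The matrix $\Im\Omega$ vanishes on the kernel of $\Re\Omega$. Normalizing $\Re\Omega$ on its range and block-diagonalizing the antisymmetric matrix $\Im\Omega$, we obtain
\[
\Omega=\sum_l\bigl((1-s_l)u_lu_l^*+s_l\bar u_l\bar u_l^*\bigr),\qquad s_l\in[0,1].
\]
Here the vectors $\Re u_l$ and the nonzero vectors $\Im u_l$ are jointly linearly independent, and $s_l=1/2$ when $u_l$ is real.

Let $K_l$ be the operator $L$ above for $s=s_l$ and $w=(J_\theta^{(s_l)})^{-1}u_l$. Then $\Tr(\partial_i\rho)K_l=(u_l)_i$, and $K_l$ is Hermitian when $u_l$ is real. By the linear independence there is a locally unbiased $X$ with $\sum_j(u_l)_jX_j=K_l$ for all $l$; on complementary real vectors use the same formula with $s=1/2$. By (\ref{quad}),
\[
\Tr\Omega Z_\theta(X)=\sum_lu_l^*(J_\theta^{(s_l)})^{-1}u_l\le\sum_lu_l^*Vu_l=\Tr\Omega V .
\]

\section{Proof of Lemma \ref{Lkey}}\label{aB}

We first control the effect of a small change of the state, using Matsumoto's reverse test \cite{Mat2}.

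\begin{lem}\label{Lcont}
Let $\rho>0$ and $\sigma$ be states, $\Delta:=\|\rho^{-1/2}\sigma\rho^{-1/2}-I\|$, $0\le T\le I$ and $p>1$. Then
\[
\frac1n\log\Tr\sigma^{\otimes n}T\le\Bigl(1-\frac1p\Bigr)\frac1n\log\Tr\rho^{\otimes n}T+\frac{p\Delta^2}2 .
\]
\end{lem}

\begin{proof}
Let $\rho^{-1/2}\sigma\rho^{-1/2}=\sum b_jP_j$ be the spectral decomposition, $q_j:=\Tr\rho P_j$ and $\tau_j:=\rho^{1/2}P_j\rho^{1/2}/q_j$. Then $\rho=\sum q_j\tau_j$ and $\sigma=\sum q_jb_j\tau_j$. Expanding the tensor powers and applying H\"older's inequality gives
\[
\Tr\sigma^{\otimes n}T\le\Bigl(\sum q_jb_j^p\Bigr)^{n/p}(\Tr\rho^{\otimes n}T)^{1-1/p}.
\]
Since $\sum q_j(b_j-1)=0$, Hoeffding's lemma yields $\sum q_jb_j^p\le\sum q_je^{p(b_j-1)}\le e^{p^2\Delta^2/2}$.
\end{proof}

Write $\rho=\rho_\theta$ and $E=E(A,r)$. By continuity in $s$ we may assume $0<s<1$. Fix $w\in\C^d$ and put
\[
L:=\sum_jw_jL_j^{(s)},\qquad a:=\Tr\rho L^*L,\qquad b:=\Tr\rho LL^*,\qquad\kappa:=\frac1\pi\log\frac{1-s}s .
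\]

\emph{The holomorphic family.} For $\tau>0$, $\chi\in[0,2\pi]$ and $0\le\Im\zeta\le\pi/2$, define
\begin{align*}
F(\zeta)&:=(\zeta^2+\pi^2/16)\,e^{\zeta-\tau\zeta^2},\\
K(\zeta)&:=F(\zeta)\bigl((1-s)e^{i(\chi+\kappa\zeta)}L+se^{-i(\chi+\kappa\zeta)}L^*\bigr),\\
\sigma_\epsilon(\zeta)&:=(I+\epsilon K(\zeta))\,\rho\,(I+\epsilon K(\zeta))^* .
\end{align*}
The function $K$ is holomorphic and bounded on the strip, and $K(i\pi/4)=0$. As $\Tr\rho L=0$,
\[
\Tr\sigma_\epsilon(\zeta)=1+\epsilon^2Q(\zeta),\qquad Q:=\Tr\rho K^*K .
\]
For real $t$ the number $F(t)$ is real, and (\ref{Js}) gives
\begin{equation}\label{spiral}
K(t)\rho+\rho K(t)^*=\sum_jx_j(t)\,\partial_j\rho,\qquad
x(t):=2F(t)\Re\bigl(e^{i(\chi+\kappa t)}w\bigr).
\end{equation}

Let $T_n:=M^n\{|\hat\theta-\theta|_A\le\epsilon^2\}$ and
\[
u_n(\zeta):=\frac1n\log\Tr\sigma_\epsilon(\zeta)^{\otimes n}T_n
=\frac2n\log\bigl\|T_n^{1/2}\bigl((I+\epsilon K(\zeta))\rho^{1/2}\bigr)^{\otimes n}\bigr\|_2 .
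\]
The logarithm of the norm of a holomorphic function is subharmonic. Also $u_n\le\epsilon^2Q$, so $u_n$ is bounded above. The Poisson inequality for the strip therefore gives
\begin{equation}\label{poisson}
u_n(i\pi/4)\le\int_\R\bigl(u_n(t)+u_n(t+i\pi/2)\bigr)\mu(dt),\qquad\mu(dt):=\frac{dt}{\pi\cosh2t}.
\end{equation}
Since $\theta\in E$, the left-hand side tends to $0$ as $n\to\infty$.

\emph{The real edge.} The function $x$ is bounded and $E$ is not porous at $\theta$. Hence $\sup_t\dist(\theta+\epsilon x(t),E)=o(\epsilon)$ along some sequence $\epsilon\to0$, to which we restrict $\epsilon$. Fix $t$ with $x(t)\ne0$, and take $\theta'\in E$ with $\theta'=\theta+\epsilon x(t)+o(\epsilon)$. On the event defining $T_n$ we have $|\hat\theta-\theta'|_A>\epsilon|x(t)|_A-o(\epsilon)$, so
\[
\limsup_n\frac1n\log\Tr\rho_{\theta'}^{\otimes n}T_n\le-\tfrac12\epsilon^2|x(t)|_A^2+o(\epsilon^2).
\]
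By (\ref{spiral}), the normalization of $\sigma_\epsilon(t)$ is $\rho_{\theta'}+o(\epsilon)$. Apply Lemma \ref{Lcont}, and let $n\to\infty$, $\epsilon\to0$ and $p\to\infty$ in this order. We obtain
\[
\limsup_\epsilon\epsilon^{-2}\limsup_nu_n(t)\le Q(t)-\tfrac12|x(t)|_A^2 .
\]
This also holds when $x(t)=0$. On the other edge we use $u_n\le\epsilon^2Q$. Since $\epsilon^{-2}u_n\le\sup Q$, Fatou's lemma applies to both upper limits in (\ref{poisson}), and
\begin{equation}\label{lim}
0\le\int_\R\bigl(Q(t)-\tfrac12|x(t)|_A^2+Q(t+i\pi/2)\bigr)\mu(dt).
\end{equation}

\emph{Averaging.} The average over $\chi$ of $\frac12|x(t)|_A^2$ is $F(t)^2w^*Aw$. That of $Q(t+iy)$ is
\[
|F(t+iy)|^2\bigl((1-s)^2e^{-2\kappa y}a+s^2e^{2\kappa y}b\bigr).
\]
Put $I_y:=\int|F(t+iy)|^2\mu(dt)$. By the choice of $\kappa$, the average of (\ref{lim}) is
\[
0\le\bigl((1-s)^2a+s^2b-w^*Aw\bigr)I_0+s(1-s)(a+b)\,I_{\pi/2}.
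\]
As $\tau\to0$ we have $I_0\to\infty$, while the contribution of each bounded interval stays bounded. Moreover $|F(t+i\pi/2)/F(t)|^2$ is $e^{\tau\pi^2/2}$ times a bounded function that does not depend on $\tau$ and tends to $1$ as $|t|\to\infty$. Thus $I_{\pi/2}/I_0\to1$, and by (\ref{quad}),
\[
w^*Aw\le(1-s)a+sb=w^*J_\theta^{(s)}w .
\]

\section{Proof of Lemma \ref{Lbias}}\label{aC}

Choose the phase so that $\psi=\sqrt{1-\delta^2}\,\phi+v$ with $v\perp\phi$, and put $z_j:=\langle e_j,v\rangle$. Then $|z|=|v|=\delta$ and
\[
p_{\phi,\psi}(y)=\gamma_\phi(y)\Bigl|\sqrt{1-\delta^2}+\sum_jy_jz_j\Bigr|^2 .
\]
The outcome $y=0$ gives $q\ge\delta^2/2$. The difference of the two pure states has trace norm $2\delta$, so $q\le2\delta$. By (\ref{mom}),
\begin{equation}\label{mean}
\rE_\psi y_j=2\sqrt{1-\delta^2}\,\Re z_j+\sum_{a,c}t_{jac}\bar z_az_c .
\end{equation}
For $j\le d$, subtracting $\langle\psi,(B_j\otimes I)\psi\rangle$ gives
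\begin{equation}\label{bias}
(V_{\theta(\phi)}^{-1/2}b)_j=\sum_{a,c}t_{jac}\bar z_az_c-\langle v,(B_j\otimes I)v\rangle .
\end{equation}
In particular $|b|\le C\delta^2$.

Suppose the lemma fails for some $\eta$. Then there is a sequence of pairs, indexed by $l$, with $|b|>\eta\sqrt q\,\delta+lq\delta^2$. Comparison with $|b|\le C\delta^2$ gives $\delta>0$, $q\to0$ and $q=O(\delta^2)$. Hence $\delta\to0$ and $\theta(\psi)-\theta(\phi)\to0$. As $\rE_\psi y=O(q)$, we get $\Re z=O(\delta^2)$ from (\ref{mean}), and also $\Tr\rho_{\theta(\psi)}X^{\theta(\phi)}=O(\delta^2)$. By local unbiasedness, the last vector is $\theta(\psi)-\theta(\phi)+o(|\theta(\psi)-\theta(\phi)|)$. Therefore
\begin{equation}\label{same}
\rho_{\theta(\psi)}-\rho_{\theta(\phi)}=O(\delta^2).
\end{equation}

Pass to a subsequence along which $\phi$, the $B_j$, the $e_j$ and $v/\delta$ converge. Denote the last limit by $u$, keep the other symbols for their limits, and let $\rho$ be the marginal of $\phi$. All $\langle e_j,u\rangle$ are purely imaginary, say $\langle e_j,u\rangle=ih_j$. For $j>d$ the vectors come in pairs $f,if$, which forces $h_j=0$. So
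\[
u=\sum_j\langle e_j,u\rangle e_j=i(H\otimes I)\phi,\qquad H:=\sum_{j\le d}h_jB_j .
\]
Dividing (\ref{same}) by $\delta$, we find $i[H,\rho]=\Tr_2(|u\rangle\langle\phi|+|\phi\rangle\langle u|)=0$. Consequently, for $j\le d$,
\[
\sum_{a,c}t_{jac}h_ah_c=\tfrac13\Tr\rho(B_jH^2+HB_jH+H^2B_j)=\Tr\rho HB_jH=\langle u,(B_j\otimes I)u\rangle .
\]
By (\ref{bias}), $b/\delta^2\to0$. This contradicts $|b|>\eta\sqrt q\,\delta\ge\eta\delta^2/\sqrt2$.

\section{Proof of Theorem \ref{Tatt}}\label{aD}

Condition on the purification $\psi$, and put $\theta=\theta(\psi)$, $A=A_\theta$ and $V=V_\theta$. All estimates below are uniform in $\psi\in\cP$, so they survive averaging over purifications. After rescaling $\epsilon$, it suffices to show that the upper and lower exponents of $\rP\{|\hat\theta-\theta|_A>\epsilon\}$ are both $\epsilon^2/2+o(\epsilon^2)$.

\emph{Fluctuation of the batches.} Let $\Delta_l$ be the $\ell^1$ distance between the empirical distribution of batch $l$ and its outcome distribution given the earlier batches. Put $\Delta^2:=m^{-1}\sum_l\Delta_l^2$. The number of outcomes is bounded, so Hoeffding's inequality gives $\rP\{\Delta_l>t\,|\,\text{past}\}\le Ce^{-mt^2/2}$. Hence $\rE[e^{m\Delta_l^2/4}\,|\,\text{past}]\le C$, and
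\begin{equation}\label{fluct}
\rP\{\Delta>t\}\le C^me^{-nt^2/4}.
\end{equation}

\emph{Control of the epochs.} Consider an epoch, possibly unfinished, whose search batch has fluctuation $\Delta_*$ and which has $T$ working batches. Let $q,\delta$ be its values in Lemma \ref{Lbias}. Informational completeness gives $\delta\le C\Delta_*$. The values $\hat q$ of the epoch sum to at most $3$, so $Tq\le3+\sum\Delta_l$, the sum running over its working batches. Multiply by $\delta^2$ and use
\[
\delta^2\Delta_l\le\delta^4/4+\Delta_l^2\le q\delta^2/2+\Delta_l^2 .
\]
This gives $Tq\delta^2\le C\Delta_*^2+2\sum\Delta_l^2$. Summing over the epochs, and then using $\delta^4\le2q\delta^2$ and H\"older's inequality, we obtain
\begin{equation}\label{track}
\frac1n\sum_tq_t\delta_t^2\le C\Delta^2,\qquad\frac1n\sum_t\delta_t\le C\Delta^{1/2}.
\end{equation}
Each finished epoch contributes at least $1$ to the sum of all $\hat q_l$, and $\hat q_l\le2\delta_l+\Delta_l$. So the fraction of search batches is at most $1/m+C\Delta^{1/2}$.

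\emph{Linearization.} Let $\xi_t:=Y_t-\rE[Y_t\,|\,\text{past}]$ and
\[
U:=\sum_t\xi_t,\qquad\Gamma(\lambda):=\sum_t\log\rE[e^{\lambda\cdot\xi_t}\,|\,\text{past}],\qquad
W_\lambda:=e^{\lambda\cdot U-\Gamma(\lambda)}.
\]
Then $\rE W_\lambda=1$. The $\xi_t$ are bounded, so for $|\lambda|_V\le2\epsilon$ we have $W_\lambda^2\le W_{2\lambda}e^{C_0n\epsilon^2}$ with a constant $C_0$. Fix $\Lambda$ with $\Lambda^2/4>C_0+1$, and let $\cG:=\{\Delta\le\Lambda\epsilon\}$. By (\ref{fluct}), for large $n$,
\begin{equation}\label{bad}
\rP(\cG^c)\le e^{-(C_0+1)n\epsilon^2}.
\end{equation}

From now on $o(\cdot)$ refers to $\epsilon\to0$, uniformly on $\cG$ and in $n\ge n_0(\epsilon)$. The fraction of search batches is $o(1)$. By (\ref{track}) and uniform continuity, $n^{-1}\sum_t|\theta_t-\theta|=o(1)$. Hence $\bar\theta=\theta+o(1)$ and $\Psi'(\theta)=I+o(1)$. The conditional covariance of $Y_t$ is $V_{\theta_t}+O(\delta_t)$, so for $|\lambda|_V\le2\epsilon$,
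\begin{equation}\label{cum}
\Gamma(\lambda)/n=\tfrac12|\lambda|_V^2+o(\epsilon^2),\qquad\nabla\Gamma(\lambda)/n=V\lambda+o(\epsilon).
\end{equation}
Lemma \ref{Lbias}, (\ref{track}) and the Cauchy--Schwarz inequality give $n^{-1}\sum_t|b_t|\le C\eta\Delta+CC_\eta\Delta^2$ for every $\eta>0$. Therefore
\[
\bar Y-\Psi(\theta)=U/n+o(\epsilon).
\]
For small $\epsilon$ we have $\|\Psi'-I\|\le1/2$ on the ball $|x-\theta|\le2r_0$, which contains the ball $|x-\bar\theta|\le r_0$. So $\Psi$ is injective there. If $|U/n|_A\le3\epsilon$, the contraction $x\mapsto x+\bar Y-\Psi(x)$ has a fixed point within $O(\epsilon)$ of $\theta$, and this point is the output. Thus
\begin{equation}\label{lin}
\hat\theta-\theta=U/n+o(\epsilon)\quad\text{on }\cG\cap\{|U/n|_A\le3\epsilon\}.
\end{equation}

\emph{Upper bound on the probability.} Fix $0<\eta<1$. Choose finitely many vectors $e$ with $|e|_V=1$ such that $\max_ee\cdot x\ge(1-\eta)|x|_A$ for all $x$. Their number depends only on $\eta$ and $d$. Let $\epsilon$ be small. By (\ref{lin}), on $\cG$ the event $|\hat\theta-\theta|_A>\epsilon$ implies $|U/n|_A>(1-\eta)\epsilon$. By (\ref{cum}), some $e$ then satisfies
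\[
W_{\epsilon e}\ge\exp\bigl(n\epsilon^2((1-\eta)^2-\tfrac12-o(1))\bigr).
\]
Markov's inequality and (\ref{bad}) show that the lower exponent is at least $\epsilon^2((1-\eta)^2-\frac12-o(1))$.

\emph{Lower bound on the probability.} Take $\lambda$ with $|\lambda|_V=(1+\eta)\epsilon$, and let ${\rm Q}:=W_\lambda\rP$. By the Cauchy--Schwarz inequality and (\ref{bad}), ${\rm Q}(\cG^c)\le e^{-n\epsilon^2/2}$. Under ${\rm Q}$, the vector $U-\nabla\Gamma(\lambda)$ is a sum of bounded martingale differences. So the event $\cG\cap\{|U-\nabla\Gamma(\lambda)|\le n^{2/3}\}$ has ${\rm Q}$-probability tending to $1$. On this event, (\ref{cum}) and (\ref{lin}) give
\[
|\hat\theta-\theta|_A=(1+\eta)\epsilon+o(\epsilon)>\epsilon,\qquad
W_\lambda\le\exp\bigl(n\epsilon^2(\tfrac12(1+\eta)^2+o(1))\bigr).
\]
Hence the upper exponent is at most $\epsilon^2(\frac12(1+\eta)^2+o(1))$. Letting $\eta\to0$ completes the proof.

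\section{Proof of Theorem \ref{Tkmb}}\label{aE}

\emph{Preliminary estimates.} Let $\rP_\theta$ denote probabilities in the undisturbed state $\rho_\theta^{\otimes\nu}$. The observable $\nu^{-1}(\log\omega-\log\rho_\theta^{\otimes\nu})$ is at least $-k^2\nu^{-1}\log(\nu+1)$. By Markov's inequality and $\Tr\omega=1$, it exceeds $t$ with probability at most $e^{-\nu t}$. In particular,
\begin{equation}\label{stein}
\rP_{\theta_i}\{\hat D_i>t\}\le e^{-\nu t}.
\end{equation}
Hoeffding's inequality applies to $\nu^{-1}\log\rho_\theta^{\otimes\nu}$ and to $\nu^{-1}\log\rho_{\theta_i}^{\otimes\nu}$, and each commutes with $\omega$. The first shows that $\nu^{-1}\log\omega$ concentrates at $\Tr\rho_\theta\log\rho_\theta$. The second then gives, for large $n$ and uniformly in $i$ and $\theta$,
\begin{equation}\label{conc}
\rP_\theta\{|\hat D_i-D_i(\theta)|>t\}\le Ce^{-c\nu t^2}\qquad(n^{-1/3}\le t\le1).
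\end{equation}
For projections $P_h$ and $W:=(\rho_\theta^{\otimes\nu})^{1/2}$, telescoping gives
\begin{equation}\label{gentle}
\|P_l\cdots P_1W-W\|_2\le\sum_h\|(I-P_h)W\|_2 .
\end{equation}

\emph{The exponent at $\theta_i$.} For large $n$ all nodes on the finite path to $i$ are active. For each proper ancestor $h$ of $i$, the value $D_h(\theta_i)$ is interior to the next window on this path. By (\ref{conc}), the sum in (\ref{gentle}) for the projections leading to $i$ is at most $e^{-c_in}$ for large $n$, with $c_i>0$ independent of $u$. Thus node $i$ is missed with probability at most $2e^{-c_in}$.

If $i$ is visited, then $D_i(\hat\theta)\le\max\{R_i,0\}$. Indeed, the output is an accepted $\check\theta$, or $\theta_i$, or a point of $S_j$ for the child $j$ with $R_i=b_j$.

Fix $0<\eta<1$. Let $r>0$ be smaller than $c_i$ and than $a_j$ for all children $j\le1/\eta$ of $i$. Then $R_i>r$ implies that the outcome lies in $\{\hat D_i+u>r/(1+\eta)\}$. For a child $j\le1/\eta$ this follows from $a_j>r$, and for the others from $a_j\ge b_j/(1+\eta)$. By (\ref{stein}) and (\ref{gentle}), the probability that $D_i(\hat\theta)>r$ is at most
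\[
2\exp\Bigl(-\nu\Bigl(\frac r{1+\eta}-2n^{-1/6}\Bigr)\Bigr)+4e^{-c_in}.
\]
By (\ref{KMB}), injectivity and compactness, every $x\in\overline\Theta$ with $|x-\theta_i|_G>\epsilon$ has $D_i(x)>(\frac12\tilde J_{\theta_i}[G]-o(1))\epsilon^2$. As $\eta$ is arbitrary, $\ua_G(\vec M^S,\theta_i)\ge\frac12\tilde J_{\theta_i}[G]$.

\emph{Weak consistency.} Fix any $\theta\in\Theta$. With probability $1-O(n^{-1/6}\log n)$ over $u$, for every active child $j$ of every node $h$, the value $D_h(\theta)+u$ is more than $n^{-1/3}$ away from $a_j$ and $b_j$. Fix such a $u$. The values $D_h(\theta)+u$ determine a path of length at most $\log n$. By (\ref{conc}) and (\ref{gentle}), with probability tending to $1$ uniformly in such $u$, the procedure follows this path and its last outcome is within $n^{-1/3}$ of the corresponding value. In that case
\[
R_h\ge D_h(\theta)+n^{-1/6}-n^{-1/3}
\]
at every visited node.

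Also $\|\rho_{\check\theta}-\rho_\theta\|\le n^{-1/5}$ with probability tending to $1$. Since the states are uniformly positive, this implies $D_h(\check\theta)\le D_h(\theta)+Cn^{-1/5}$ for all $h$. So the consistent estimate $\check\theta$ is output with probability tending to $1$, and $\vec M^S$ is WC. Finally, (\ref{KMB}) and (\ref{nag}) give $\alpha_G(\vec M^S,\theta_i)\le\frac12\tilde J_{\theta_i}[G]$.

\end{document}
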